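# Simulating Policy Gradient Methods from Returns Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a procedure that runs policy gradient methods while observing only the return of each episode. Its sample complexity does not involve the number of policy parameters. For a randomly initialized optimizer that uses $T$ gradients with Gaussian noise of size $\nu$, it reproduces the law of the entire training run to total variation $\zeta$. For noisy gradient ascent and small $\zeta$, the optimal cost is $\Theta(T^2L^2/(\nu^4\zeta^2))$ episodes, where $L$ bounds the Frobenius norm of the Hessian of the expected return. For Gaussian policies with one hidden layer of any width, we also simulate methods that inject no noise, provided that they tolerate small gradient errors. For linear Gaussian policies, the worst-case cost is within a squared logarithm of the best possible with full trajectories.

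## 1 Introduction

Policy search methods differ in what they read from an episode: (1) derivative-free methods read only the return; (2) policy gradient methods also read the states and actions, and differentiate the policy there; and (3) trust region methods further use the states to measure the size of an update.

Schulman et al. (2015) motivated trust region policy optimization (TRPO) by a discrepancy between the first family and the others. Optimization theory charges derivative-free methods a factor of $d$ or $d^2$ for $d$ parameters (Duchi et al., 2015; Shamir, 2013), yet random search was hard to beat. Where it did perform poorly in their experiments, they attributed this to the number of parameters. Random search has since proved competitive on further benchmarks and on much larger policies (Salimans et al., 2017; Mania et al., 2018). The underlying question is what a gradient method can do that a method reading only returns cannot do without paying for $d$.

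In this article, we approach the question by reduction: we simulate the gradient method itself, so that its guarantees transfer to random search. We first prove that the winner of a comparison between two opposite perturbations is distributed almost exactly as a gradient plus Gaussian noise, with an error that does not involve $d$. This yields a simulation of noisy gradient methods, and we prove a matching lower bound. We then remove the need for injected noise, for a class that includes one-hidden-layer Gaussian policies. Last, for linear policies, we reduce the overhead from polynomial to polylogarithmic.

## 2 Preliminaries

Consider a Markov decision process with arbitrary states and transitions, episodes of $H$ steps, and total return $R\in[0,1]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a trajectory law $P_\theta$ and an expected return $\eta(\theta)=\mathbb E_\theta R$. A *return-only algorithm* repeatedly chooses $\theta$, runs a fresh episode, and observes $R$ alone. The letters $c,C$ denote positive absolute constants.

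We assume that $\eta$ is twice continuously differentiable, with
$$\|\nabla^2\eta(\theta)\|_F\le L\quad\text{for all }\theta .$$
Comparing the values at $\theta\pm\nabla\eta(\theta)/L$ gives $\|\nabla\eta\|^2\le L$. In terms of the score $S_\theta=\sum_t\nabla\log\pi_\theta(a_t|s_t)$, the usual identities are
$$\nabla\eta=\mathbb E_\theta[RS_\theta],\qquad \nabla^2\eta=\mathbb E_\theta\Big[R\Big(S_\theta S_\theta^\top+\sum_t\nabla^2\log\pi_\theta(a_t|s_t)\Big)\Big].\tag{1}$$
The first term of the Hessian has Frobenius norm at most $\mathbb E_\theta\|S_\theta\|^2$, the trace of the Fisher matrix. The following class shows that $L$ need not grow with $d$.

**Definition 1.** A Gaussian policy $\pi_\theta(\cdot|s)=\mathcal N(f_\theta(s),I_p)$ is *$\Lambda$-regular* if $f$ is twice continuously differentiable in $\theta$ and its Jacobian satisfies
$$H\|J_\theta(s)\|_F^2\le\Lambda^2,\qquad \|J_\theta(s)-J_{\theta'}(s)\|_F^2\le(\theta-\theta')^\top A_s(\theta-\theta'),$$
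for matrices $A_s\succeq0$ with $H\operatorname{tr}A_s\le\Lambda^4$.

For such a policy, $S_\theta=\sum_tJ_\theta(s_t)^\top\epsilon_t$, where $\epsilon_t=a_t-f_\theta(s_t)$. Also $\nabla^2\log\pi=-J^\top J+\sum_j\epsilon_j\nabla^2f_j$, with $\sum_j\|\nabla^2f_j\|_F^2\le\operatorname{tr}A_s$. Equation (1) and the orthogonality of martingale increments give
$$\mathbb E_\theta\|S_\theta\|^2\le\Lambda^2,\qquad\|\nabla\eta\|\le\Lambda,\qquad \|\nabla^2\eta\|_F\le3\Lambda^2.\tag{2}$$

Linear policies $f_\theta(s)=\Phi(s)\theta$ have $A_s=0$. As a second example, take the network
$$f_\theta(s)=\frac1{\sqrt m}\sum_{i=1}^m\tanh(v_i)\tanh\langle w_i,x(s)\rangle,\qquad v_i\in\mathbb R^p,\quad\|x(s)\|\le1.\tag{3}$$
The $i$th block of its Jacobian has squared norm at most $2p/m$. The squared change in that block is at most $(C/m)(\|\Delta v_i\|^2+p\langle\Delta w_i,x\rangle^2)$. So the policy is regular with $\Lambda^2=CpH$, for every width and input dimension.

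A *noisy gradient method* is any randomized procedure that adaptively chooses $\theta_1,\dots,\theta_T$ and receives
$$\hat g_k=\nabla\eta(\theta_k)+\nu\xi_k,\qquad\xi_k\sim\mathcal N(0,I)\text{ independent}.$$
Its *transcript* consists of its internal randomness, its queries and the answers. An algorithm *simulates it with error $\zeta$* if it outputs a transcript whose law is within total variation $\zeta$ of the true one.

**Definition 2.** The method is *$(\sigma,D)$-randomized* if in each round it holds vectors $\mu_k,z_k$ with $\theta_k=\mu_k+\sigma_kz_k$, where $\sigma_k\ge\sigma$ is a constant and
$$D_{\rm KL}\big(\mathrm{law}(\mu_k,z_k)\,\|\,\mathrm{law}(\mu_k)\otimes\mathcal N(0,I)\big)\le D.\tag{4}$$

Two examples cover the common optimizers.

- *Fresh noise gives $D=0$.* Consider gradient ascent, with or without momentum, with step size $\alpha$ and a Gaussian initial point. Let the oracle supply half of the noise variance and let the method add the other half. The noise added last serves as $z_k$, with $\sigma_k=\alpha\nu/\sqrt2$ for $k\ge2$.
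- *Gaussian initialization alone gives $D=TL/(2\nu^2)$.* Let $z_k=z$ be the initial noise, and let $\mu_k$ be any function of the earlier answers, as in Adam. By the chain rule and $\|\nabla\eta\|^2\le L$, the law of $(z,\hat g_1,\dots,\hat g_T)$ has KL divergence at most $TL/(2\nu^2)$ from $\mathcal N(0,I)\otimes\mathcal N(0,\nu^2I)^{\otimes T}$. This bounds the mutual information in (4).

## 3 Simulation Guarantee for General Policies

The usual analysis of random search treats the estimated gradient as the true gradient plus an error whose squared norm is proportional to $d$. We leave that error large and identify its distribution.

> **Algorithm 1** Answering a gradient query at $\theta=\mu+\sigma z$ from returns
>
> Choose an integer $n\ge(\nu\sigma)^{-2}$. Set $r=1/(\nu\sqrt n)$ and $y=\mu+\sqrt{\sigma^2-r^2}\,z$.
>
> For $i=1,\dots,n$, hold a *duel*:
> 1. Draw $u_i\sim\mathcal N(0,I)$. Run one episode at each of $y\pm ru_i$, obtaining returns $R^\pm$.
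> 2. The *winner* $u_i^*$ is $u_i$ with probability $\frac12+\frac14(R^+-R^-)$, and $-u_i$ otherwise.
>
> Return $\hat g=\frac1{nr}\sum_iu_i^*$.

The duels are centered at $y$ for a reason. Perturbing $\theta$ itself would displace the mean gradient by about $\frac{r^2}2\nabla\operatorname{tr}\nabla^2\eta$, which $L$ does not control. Algorithm 1 instead replaces a small part of the noise already present in $\theta$ by new noise.

**Theorem 1.** *Let $(\mu,z)$ satisfy (4), let $\theta=\mu+\sigma z$, and let $0<r\le\sigma$. The conditional law $q_{\mu,z}$ of the winner of a duel satisfies*
$$\mathbb E\,D_{\rm KL}\big(\mathcal N(r\nabla\eta(\theta),I)\,\|\,q_{\mu,z}\big)\le C(1+D)L^2r^4 .$$
*If $D=0$, no global bound on the Hessian is needed, and $L^2$ may be replaced by $\mathbb E\|\nabla^2\eta(\theta)\|_F^2+\mathbb E\|\nabla\eta(\theta)\|^4$.*

The proof is in Appendix A. A duel carries information of order $r^2$ but departs from Gaussianity only at order $r^4$. Many small duels therefore give a fixed amount of information with vanishing total error.

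**Theorem 2.** *Every $(\sigma,D)$-randomized noisy gradient method is simulated with error $\zeta$ by a return-only algorithm that uses*
$$O\Big(\frac{(1+D)\,T^2L^2}{\nu^4\zeta^2}+\frac T{\nu^2\sigma^2}+T\Big)$$
*episodes. If $D=0$, then $L^2$ may be replaced by the maximum over $k$ of $\mathbb E\|\nabla^2\eta(\theta_k)\|_F^2+\mathbb E\|\nabla\eta(\theta_k)\|^4$ along the true run.*

*Proof.* Answer each query with Algorithm 1. If the winners had law $\mathcal N(r\nabla\eta(\theta_k),I)$, the answer would have exactly the law $\mathcal N(\nabla\eta(\theta_k),\nu^2I)$. Apply data processing and the chain rule, whose expectations are under the true run. By Theorem 1,
$$D_{\rm KL}(\text{true}\,\|\,\text{simulated})\le CTn(1+D)L^2r^4=\frac{CT(1+D)L^2}{\nu^4n}.$$
Take the least admissible $n$ that makes this at most $2\zeta^2$, and use Pinsker's inequality. The cost is $2Tn$. ∎

The case $D=0$ applies to any smooth architecture, and it depends only on derivatives at the points that the gradient method visits.

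The reduction also runs backwards. Consider a search method that sees only the winners of $N$ duels, held at points satisfying (4) with $D=0$. By the same chain rule, it is within total variation $CLr^2\sqrt N$ of a method that receives $N$ gradients with noise $1/r$.

The leading term of Theorem 2 for $D=0$ cannot be improved for any method.

**Theorem 3.** *Fix any $d$ and any $T$-round noisy gradient method. Let $\zeta\le c$ and $L\ge C\sqrt d\,\zeta^2\nu^2/T$. Suppose that a return-only algorithm simulates the method with error $\zeta$ on all problems with $\|\nabla^2\eta\|_{\rm op}\le L/\sqrt d$. Then on one of them it uses at least $cT^2L^2/(\nu^4\zeta^2)$ episodes in expectation.*

The proof is in Appendix B. These problems satisfy $\|\nabla^2\eta\|_F\le L$, so for $D=0$ and small $\zeta$ the two theorems agree up to a constant. At fixed Frobenius norm, simulation is no harder in dimension $d$ than in dimension one. At fixed operator norm, its cost is proportional to $d$, and the factor comes entirely from the inequality $\|\cdot\|_F^2\le d\|\cdot\|_{\rm op}^2$.

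## 4 Simulation of Methods without Injected Noise

Isotropic noise has norm about $\nu\sqrt d$, so one might suspect that Theorem 2 simulates only a weakened opponent. We now show that for regular policies this noise can be made harmless. Consider the methods
$$\theta_1\sim\mathcal N(\mu,\sigma^2I),\qquad\theta_k=\theta_1+\sum_{j<k}c_{kj}\hat g_j,\qquad\sum_j|c_{kj}|\le\Gamma,\tag{5}$$
with fixed coefficients. They include gradient ascent, the heavy-ball method and Nesterov's method.

Call a run *$\varepsilon$-accurate* if $\|\hat g_k-\nabla\eta(\theta_k)\|\le\varepsilon\Lambda$ for all $k\le T$. Ordinary sampling produces such runs. By (2) and Markov's inequality, averaging $RS_\theta$ over batches of at least $T/(\varepsilon^2\zeta)$ trajectories does so with probability at least $1-\zeta$.

**Theorem 4.** *Let the policy be $\Lambda$-regular, and let $\varepsilon,\zeta\in(0,1)$. There is a return-only algorithm whose outputs $\tilde\theta_1,\dots,\tilde\theta_T$ can be coupled with a run of (5) so that, with probability at least $1-\zeta$, the run is $\varepsilon$-accurate and*
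$$D_{\rm KL}(P_{\theta_k}\,\|\,P_{\tilde\theta_k})\le\varepsilon^2\quad\text{for all }k\le T.$$
*Its number of episodes is bounded by a fixed polynomial in $T$, $\Gamma\Lambda^2$, $1/(\sigma\Lambda)$, $1/\varepsilon$ and $1/\zeta$.*

Suppose, for example, that in some environment, with probability $1-\zeta'$ over the initialization, every $\varepsilon$-accurate run ends with return at least $v$. Then random search reaches $v-\varepsilon$ with probability at least $1-\zeta-\zeta'$. The reason for the gradient method's success is irrelevant. For the network (3), the bound involves neither the width nor the input dimension.

The proof, in Appendix C, treats the accumulated noise as a small rotation of the initialization. The parameters $\theta_k$ and $\tilde\theta_k$ may be a distance of order $\sqrt d$ apart. They are close in the sense that TRPO uses, the KL divergence between policies.

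## 5 Efficient Simulation for Linear Policies

Theorem 3 concerns objectives with only two controlled derivatives. Linear Gaussian policies have much smoother returns, whatever the environment, and this removes nearly all of the overhead.

**Theorem 5.** *Let $f_\theta(s)=\Phi(s)\theta$ with $H\|\Phi(s)\|_F^2\le\Lambda^2$, and let $\nu\le\Lambda/6$ and $\zeta\le1/10$. Every noisy gradient method, with no condition on its query points, is simulated with error $\zeta$ by a return-only algorithm that uses*
$$O\Big(\frac{T\Lambda^2}{\nu^2}\log^2\frac{T\Lambda}{\nu\zeta}\Big)$$
*episodes in expectation. In the worst case, $\Omega(T\Lambda^2/\nu^2)$ episodes are necessary, even for $d=1$ and even if whole trajectories are observed.*

The quantity $\Lambda^2/\nu^2$ is the batch size at which (2) guarantees that the ordinary estimator has variance at most $\nu^2$ in every direction. The algorithm, given in Appendix D, resembles the cross-entropy method. It draws perturbations, keeps some according to their returns, and averages the survivors.

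## 6 Connections with Prior Work

Vemula et al. (2019) compare exploration in parameter space and in action space. To reach squared gradient norm $\epsilon$, they obtain upper bounds of order $d^2/\epsilon^3$ and $p^2H^4/\epsilon^4$, respectively, building on analyses such as that of Nesterov and Spokoiny (2017).

Later work weakens the dependence on $d$ for particular algorithms and convergence criteria. Malladi et al. (2023) assume a low effective rank. Yue et al. (2023) use sums of the Hessian's singular values or of their square roots. A recent preprint (arXiv:2612.06907) treats noisy evaluations under a trace-norm bound. Our results reproduce whole training runs, and they require only the Frobenius norm. The difference in norms matters for networks: the Hessian of (3) has $m$ blocks of magnitude up to order $m^{-1/2}$, so its trace norm can grow as $\sqrt m$.

The closest conceptual predecessors are diffusion limits. Whitelam et al. (2021) show that mutation with Metropolis selection becomes noisy gradient descent as the mutation size vanishes. Pillai et al. (2014) prove a limit of this kind in Hilbert space. Both concern one dynamics with exact function values. Theorems 2 and 3 allow noisy returns and general optimizers, and give finite-sample bounds in total variation. Feldman (2008) simulates correlational statistical query algorithms by evolution, and Feldman et al. (2017) estimate gradients with a number of statistical queries linear in $d$.

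Several ingredients are borrowed. Variance-preserving perturbations come from function-space MCMC (Cotter et al., 2013), and choosing between $\pm u$ is the mechanism of the Barker proposal (Livingstone and Zanella, 2022). Lemma 2 is the Maurey–Pisier argument (Pisier, 1986). We control adaptivity by mutual information, as do Russo and Zou (2016). Appendix D combines high-order differences (Riesz, 1914; Polyak and Tsybakov, 1990) with a Poisson acceptance rule from exact and high-accuracy sampling (Beskos and Roberts, 2005; Chen et al., 2026).

## 7 Discussion

We have shown that policy gradient methods can be run from returns alone, at a cost set by curvature, training length and noise level. The number of parameters matters only through these quantities. The results have the following limits.

- The overhead in Theorems 2 and 4 is polynomial. We have not optimized the exponents in Theorem 4, or shown that the factor $1+D$ is needed.
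- With unnormalized inputs, or learning rates that grow with width, $\Lambda$ or $\Gamma$ grows with $d$, and so do our bounds.
- We replace the gradient only. A method that also uses a Fisher matrix, as TRPO does, must obtain it separately from observed states.
- We do not analyze standard implementations of the cross-entropy method or covariance matrix adaptation, and we report no experiments.

## References

Beskos, A. and Roberts, G. O. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy sampling for diffusion models and log-concave distributions. Preprint, 2026.

Cotter, S., Roberts, G., Stuart, A., and White, D. MCMC methods for functions. *Statistical Science*, 2013.

Duchi, J., Jordan, M., Wainwright, M., and Wibisono, A. Optimal rates for zero-order convex optimization. *IEEE Transactions on Information Theory*, 2015.

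Feldman, V. Evolvability from learning algorithms. *STOC*, 2008.

Feldman, V., Guzmán, C., and Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

Livingstone, S. and Zanella, G. The Barker proposal. *Journal of the Royal Statistical Society B*, 2022.

Malladi, S. et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Mania, H., Guy, A., and Recht, B. Simple random search provides a competitive approach to reinforcement learning. arXiv:1803.07055, 2018.

Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

Pillai, N., Stuart, A., and Thiéry, A. Noisy gradient flow from a random walk in Hilbert space. *Stochastic PDEs: Analysis and Computations*, 2014.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

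Polyak, B. and Tsybakov, A. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

*Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions.* arXiv:2612.06907, 2026.

Riesz, M. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der DMV*, 1914.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Salimans, T. et al. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

Schulman, J., Levine, S., Moritz, P., Jordan, M., and Abbeel, P. Trust region policy optimization. *ICML*, 2015.

Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

Vemula, A., Sun, W., and Bagnell, J. A. Contrasting exploration in parameter and action space. arXiv:1901.11503, 2019.

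Whitelam, S., Selin, V., Park, S.-W., and Tamblyn, I. Correspondence between neuroevolution and gradient descent. *Nature Communications*, 2021.

Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

## A Proof of the Gaussian Approximation

The proof of Theorem 1 has three steps. A density that is nearly log-linear relative to a Gaussian is close to a shifted Gaussian. The nonlinearity of a duel is controlled by how much the gradient changes under a perturbation. A variance-preserving perturbation changes the gradient very little.

Throughout, $u\sim\mathcal N(0,I)$. We use two standard facts. The first follows from diagonalization, Jensen's inequality and $\mathbb Ee^{u_1^2/4}=\sqrt2$. The second follows from the Donsker–Varadhan inequality.
$$A\succeq0,\ \operatorname{tr}A\le a\ \Longrightarrow\ \mathbb E\exp\big(u^\top Au/(4a)\big)\le\sqrt2.\tag{6}$$
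$$D_{\rm KL}(P\|Q)\le D,\ \ \mathbb E_Qe^{Y/a}\le\sqrt2\ \Longrightarrow\ \mathbb E_PY\le a(D+\tfrac12).\tag{7}$$

**Lemma 1.** *Let $|b|\le1$, and let $q$ have density proportional to $e^{b}$ with respect to $\mathcal N(0,I)$. For every vector $v$,*
$$D_{\rm KL}(\mathcal N(v,I)\,\|\,q)\le C\,\mathbb E\big(b(u)-\langle v,u\rangle\big)^2 .$$

*Proof.* Put $P=\mathcal N(v,I)$, $X=\langle v,u\rangle$, $\rho=b-X$ and $\delta^2=\mathbb E\rho^2$. Then $\|v\|=(\mathbb EX^2)^{1/2}\le1+\delta$. If $\delta\ge1$, then
$$D_{\rm KL}(P\|q)=\tfrac12\|v\|^2-\mathbb E_Pb+\log\mathbb Ee^b\le\tfrac12\|v\|^2+2\le4\delta^2 .$$

Now let $\delta<1$, so that $\|v\|\le2$. We have $q\propto e^\rho P$, and the density of $P$ relative to $\mathcal N(0,I)$ is at most $e^X$. Hence
$$D_{\rm KL}(P\|q)=\log\mathbb E_Pe^\rho-\mathbb E_P\rho\le\mathbb E_P[e^\rho-1-\rho]\le\tfrac12\mathbb E\big[\rho^2\max(e^X,e^b)\big].$$
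The event $X\le2$ contributes at most $e^2\delta^2/2$.

On the event $X>2$ we have $1<|\rho|\le X+1$, so this event has probability at most $\delta^2$. Conditionally on it, $X-2$ is stochastically smaller than $|\mathcal N(0,4)|$, because the ratio of the two densities is decreasing. Thus $\mathbb E[(X+1)^2e^X\mid X>2]\le C$, and the event contributes at most $C\delta^2$. ∎

**Lemma 2.** *Let $\Psi$ be a continuously differentiable vector-valued map, and let $z,u$ be independent standard Gaussians. For $0<r\le\sigma$, set*
$$Y=\big\|\Psi(\mu+\sqrt{\sigma^2-r^2}\,z+ru)-\Psi(\mu+\sigma z)\big\|^2 .$$
*Then $\mathbb EY\le3r^2\,\mathbb E\|\nabla\Psi(\mu+\sigma z)\|_F^2$. If $\|\nabla\Psi\|_F\le B$ everywhere, then $\mathbb E\exp(Y/(10r^2B^2))\le\sqrt2$.*

*Proof.* Let $h=\arcsin(r/\sigma)$, so that $h\sigma\le\pi r/2$. For each $t$, the vectors $z_t=z\cos t+u\sin t$ and $u_t=u\cos t-z\sin t$ are independent standard Gaussians. By Cauchy–Schwarz,
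$$Y=\Big\|\int_0^h\sigma\nabla\Psi(\mu+\sigma z_t)u_t\,dt\Big\|^2\le\frac{\pi^2r^2}4\cdot\frac1h\int_0^h\|\nabla\Psi(\mu+\sigma z_t)u_t\|^2dt .$$
Taking expectations gives the first claim. For the second, apply Jensen's inequality to the average over $t$, and then apply (6) conditionally on $z_t$. ∎

*Proof of Theorem 1.* Fix $\mu,z$, and let $g=\nabla\eta(\theta)$. Define
$$x(u)=\tfrac12\big(\eta(y+ru)-\eta(y-ru)\big)\in[-\tfrac12,\tfrac12],\qquad X=r\langle g,u\rangle .$$
A vector $u$ wins if it is drawn and kept, or if $-u$ is drawn and flipped. Since $x$ is odd, the winner has density $1+x$ with respect to $\mathcal N(0,I)$.

Let $b=\log(1+x)$, so that $|b|\le1$. For $|x|\le\frac12$ we have $|b-x|\le x^2\le X^2+|x-X|$. Therefore $|b-X|\le X^2+2|x-X|$, and
$$\mathbb E_u(b-X)^2\le6r^4\|g\|^4+8\,\mathbb E_u(x-X)^2 .$$
The function $x-X$ has mean zero, and its gradient is $r[\frac12\nabla\eta(y+ru)+\frac12\nabla\eta(y-ru)-g]$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, together with convexity and symmetry, gives
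$$\mathbb E_u(x-X)^2\le r^2\,\mathbb E_uY,\qquad Y=\|\nabla\eta(y+ru)-\nabla\eta(\theta)\|^2 .$$
By Lemma 1, the expected KL divergence is at most $C(r^4\mathbb E\|g\|^4+r^2\mathbb EY)$.

If $D=0$, apply the first part of Lemma 2 to $\Psi=\nabla\eta$, conditionally on $\mu$. In general, the second part holds under the product law in (4). Then (7) gives $\mathbb EY\le10r^2L^2(D+\frac12)$, while $\|g\|^4\le L^2$. ∎

## B Proof of the Lower Bound

To prove Theorem 3, we hide a small ripple that is easier to detect from gradients than from values. Let $c_0=2^{-12}$ and $\Delta=3\zeta/c_0$, which is at most $\frac12$ by hypothesis. Put
$$\beta=\Delta\nu/\sqrt T,\qquad\omega=L/\beta,\qquad\alpha=\beta^2/(L\sqrt d).$$
Consider Bernoulli returns with means
$$\eta_\circ(\theta)=\tfrac12,\qquad\eta_\varphi(\theta)=\tfrac12+\alpha\sum_{i=1}^d\cos(\omega\theta_i+\varphi_i),$$
where $\varphi$ is uniform on $[0,2\pi]^d$. The hypothesis on $L$ gives $\alpha d\le\frac14$, and $\|\nabla^2\eta_\varphi\|_{\rm op}\le\alpha\omega^2=L/\sqrt d$. All of these problems arise from one policy class. The initial state $s$ is $\circ$ or $\varphi$, action $1$ has probability $\eta_s(\theta)$, and the reward is the binary action.

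*The true transcripts differ.* Under $\eta_\circ$ the queries are independent of $\varphi$. The likelihood ratio of the transcript for $\eta_\varphi$ against $\eta_\circ$ is $Z=e^{M-V/2}$, where
$$M=\frac1\nu\sum_k\langle\nabla\eta_\varphi(\theta_k),\xi_k\rangle,\qquad V=\frac1{\nu^2}\sum_k\|\nabla\eta_\varphi(\theta_k)\|^2\le\Delta^2 .$$
Averaging over $\varphi$ as well, $\mathbb EM^2=\mathbb EV=\Delta^2/2$. Also $\mathbb Ee^{\lambda M}\le e^{\lambda^2\Delta^2/2}$ for all real $\lambda$, so $\mathbb EM^4\le16\Delta^4$. The Paley–Zygmund inequality gives $\Pr(|M|\ge\Delta/2)\ge1/256$.

On that event $|M-V/2|\ge\Delta/4$, and hence $|Z-1|\ge\Delta/8$. The average total variation between the true transcripts is therefore $\frac12\mathbb E|Z-1|\ge c_0\Delta=3\zeta$.

*The returns hardly differ.* Let $Q_\circ,Q_\varphi$ be the laws of the simulator's randomness and observations. By the triangle inequality and data processing, their average total variation is at least $\zeta$. Let $N$ be the expected number of episodes under $\eta_\circ$.

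For $|x|\le\frac14$, we have $D_{\rm KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+x))\le4x^2$. For each $\theta$, we have $\mathbb E_\varphi(\eta_\varphi(\theta)-\frac12)^2=\alpha^2d/2$. Pinsker's inequality and the chain rule give
$$2\zeta^2\le\mathbb E_\varphi D_{\rm KL}(Q_\circ\|Q_\varphi)\le2N\alpha^2d .$$
Thus $N\ge\zeta^2L^2/\beta^4=(c_0/3)^4\,T^2L^2/(\nu^4\zeta^2)$. ∎

## C Removing the Injected Noise

To prove Theorem 4, we construct a noisy gradient method that follows an accurate run of (5), and then simulate it by Theorem 2. Drawing part of the initial noise in advance and absorbing it into $\mu$, we may replace $\sigma$ by $\min(\sigma,1/(5\Lambda))$. Set
$$\kappa=1+\Gamma^2\Lambda^4,\qquad\frac{\nu^2}{\Lambda^2}=\min\Big\{\frac{\varepsilon^2\zeta}{1792\,T\kappa^3},\ \frac{\sigma^2\Lambda^2}{4\kappa}\Big\},\qquad r_k^2=\nu^2\sum_jc_{kj}^2 .$$
Then $r_k\le\nu\Gamma\le\sigma/2$.

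**The two runs.** With $z\sim\mathcal N(0,I)$, define
$$\tilde\theta_k=\mu+\sqrt{\sigma^2-r_k^2}\,z+\sum_{j<k}c_{kj}\big(\nabla\eta(\tilde\theta_j)+\nu\xi_j\big),\qquad
\theta_k=\mu+\sigma z+\sum_{j<k}c_{kj}\nabla\eta(\tilde\theta_j).$$
The first sequence is a $(\sigma/2,\,T\Lambda^2/(2\nu^2))$-randomized method, by the argument in the second example of Section 2. The second is a run of (5) with $\hat g_j=\nabla\eta(\tilde\theta_j)$.

Fix $k$ and drop the index. If $r=0$ the two points coincide, so assume $r>0$. Write $\theta=x+\Delta$ and $\tilde\theta=x'+\Delta$, where
$$x=\mu+\sigma z,\qquad x'=\mu+\sqrt{\sigma^2-r^2}\,z+ru,\qquad\|\Delta\|\le\Gamma\Lambda .$$
Here $u=(\nu/r)\sum_jc_{kj}\xi_j$ is a standard Gaussian independent of $z$. The vector $\Delta$ may depend on both.

Draw a trajectory $\tau$ from $P_\theta$, and define
$$Q=\sum_t\|f_{\tilde\theta}(s_t)-f_\theta(s_t)\|^2,\quad U=\sum_t\|f_{x'}(s_t)-f_x(s_t)\|^2,\quad V=\sum_t(x'-x)^\top A_{s_t}(x'-x).$$
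Applying Definition 1, and integrating $(J_{x'+\lambda\Delta}-J_{x+\lambda\Delta})\Delta$ over $\lambda\in[0,1]$, gives
$$\sum_t\|J_{\tilde\theta}(s_t)-J_\theta(s_t)\|_F^2\le V,\qquad Q\le2U+2\Gamma^2\Lambda^2V.\tag{8}$$

**The trajectory reveals little about the noise.** Let $\bar f(s)=\mathbb E_zf_{\mu+\sigma z}(s)$, and let $\bar P$ be the trajectory law of the Gaussian policy with mean $\bar f$. Put
$$W=\sum_t\|f_x(s_t)-\bar f(s_t)\|^2,\qquad D'=D_{\rm KL}\big(\mathrm{law}(z,u,\tau)\,\|\,\mathrm{law}(z,u)\otimes\bar P\big).$$
For a fixed state sequence, the map $\Psi(\theta)=(f_\theta(s_t))_t$ has $\|\nabla\Psi\|_F\le\Lambda$. So under the product law, each of
$$\exp\frac U{10r^2\Lambda^2},\qquad\exp\frac W{10\sigma^2\Lambda^2},\qquad\exp\frac V{8r^2\Lambda^4}\tag{9}$$
has expectation at most $\sqrt2$. For $U$ this is Lemma 2. For $W$ it is Lemma 2 with $r=\sigma$, followed by Jensen's inequality. For $V$ it is (6), since $x'-x$ is a centered isotropic Gaussian with variance at most $2r^2$.

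By convexity of the KL divergence,
$$D'\le\mathbb E\,D_{\rm KL}(P_\theta\|\bar P)=\tfrac12\mathbb E\sum_t\|f_\theta(s_t)-\bar f(s_t)\|^2\le\Gamma^2\Lambda^4+\mathbb EW .$$
This is finite, because $W\le\sigma^2\Lambda^2(\|z\|+\sqrt d)^2$. By (7), (9) and $\sigma\Lambda\le\frac15$, we have $\mathbb EW\le\frac25(D'+\frac12)$. Solving gives $D'+\frac12\le2\kappa$.

Applying (7) again, $\mathbb EU\le20\kappa r^2\Lambda^2$ and $\mathbb EV\le16\kappa r^2\Lambda^4$. With (8),
$$\mathbb E\big[Q+V/\Lambda^2\big]\le56\kappa^2r^2\Lambda^2\le56\kappa^3\nu^2/\Lambda^2\le\frac{\varepsilon^2\zeta}{32T}.\tag{10}$$

**Close policies have close gradients.** Condition on the two runs, and let $q=\mathbb E_\theta Q$ and $v=\mathbb E_\theta V$. Then $D_{\rm KL}(P_\theta\|P_{\tilde\theta})=q/2$. Let $p,\tilde p$ be the trajectory densities, and $S,\tilde S$ the scores. We have
$$\tilde S-S=\sum_t(J_{\tilde\theta}-J_\theta)^\top\epsilon_t-\sum_tJ_{\tilde\theta}^\top(f_{\tilde\theta}-f_\theta),$$
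whose $L^2(P_\theta)$ norm is at most $\sqrt v+\Lambda\sqrt q$. Next, decompose
$$\tilde p\tilde S-pS=(\sqrt{\tilde p}-\sqrt p)\big(\sqrt{\tilde p}\,\tilde S+\sqrt p\,S\big)+\sqrt{p\tilde p}\,(\tilde S-S).$$
Multiply by $R$ and integrate. Cauchy–Schwarz, (2), and $\int(\sqrt{\tilde p}-\sqrt p)^2\le q/2$ give
$$\|\nabla\eta(\tilde\theta)-\nabla\eta(\theta)\|\le2\Lambda\sqrt{q/2}+\sqrt v+\Lambda\sqrt q\le4\Lambda\sqrt{q+v/\Lambda^2}.$$

By (10), Markov's inequality and a union bound, with probability at least $1-\zeta/2$ we have $q+v/\Lambda^2\le\varepsilon^2/16$ in every round. On this event both conclusions of the theorem hold.

Finally, Theorem 2 simulates $(\tilde\theta_k)$ with error $\zeta/2$ using
$$O\Big(\frac{T^3(\Lambda/\nu)^6}{\zeta^2}+\frac{T(\Lambda/\nu)^2}{(\sigma\Lambda)^2}\Big)$$
episodes. A maximal coupling of the simulated and true transcripts completes the proof. ∎

## D Proof for Linear Policies

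To prove Theorem 5, we build a bounded estimate of a directional derivative with exponentially small bias. We then select perturbations so that their density is an exact exponential tilt. Fix a query $\theta$ and an integer $\ell\ge1$. Put $g=\nabla\eta(\theta)$, $k=2\ell$, $r=1/(4\Lambda)$ and $M_0=k/r=8\ell\Lambda$.

**Probes.** Riesz's interpolation formula states that every trigonometric polynomial $F$ of degree at most $k$ satisfies $F'(0)=\sum_{j=1}^{2k}c_jF(x_j)$, where
$$x_j=\frac{(2j-1)\pi}{2k},\qquad c_j=\frac{(-1)^{j-1}}{4k\sin^2(x_j/2)},\qquad\sum_j|c_j|=k.$$
Define $\mathcal L\psi=r^{-1}\sum_jc_j\psi(r\sin x_j)$. Then $\mathcal L\psi=\psi'(0)$ for algebraic polynomials of degree at most $k$, and the coefficients of $\mathcal L$ have absolute sum $M_0$.

To *probe* a vector $u$, choose $j$ with probability $|c_j|/k$, run an episode at $\theta+r\sin(x_j)u$, and output $M_0\operatorname{sign}(c_j)R$. The probe is bounded by $M_0$. Its mean is $h(u)=\mathcal L\psi_u$, where $\psi_u(\lambda)=\eta(\theta+\lambda u)$.

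**Lemma 3.** $\big(\mathbb E_u(h(u)-\langle g,u\rangle)^2\big)^{1/2}\le4M_0e^{-3\ell/8}$.

*Proof.* Under $P_\theta$, which does not depend on $u$, let $V=\sum_t\|\Phi(s_t)u\|^2$, and set $V_0=4\ell\Lambda^2$. By (6), $\mathbb Ee^{V/(4\Lambda^2)}\le\sqrt2$ jointly over $u$ and the trajectory. Hence
$$\Pr(V>V_0)\le\sqrt2e^{-\ell},\qquad\mathbb E[V\mathbf 1_{V>V_0}]\le\sqrt2\,V_0e^{-\ell}.\tag{11}$$

Let $v_t=\Phi(s_t)u$ if the partial sum of $V$ through time $t$ is at most $V_0$, and let $v_t=0$ otherwise. Define
$$Z_\lambda=\exp\Big(\lambda\sum_t\langle v_t,\epsilon_t\rangle-\frac{\lambda^2}2\sum_t\|v_t\|^2\Big),\qquad\tilde\psi_u(\lambda)=\mathbb E_\theta[RZ_\lambda].$$
For real $\lambda$, $Z_\lambda$ is the likelihood ratio of the policy that shifts its mean actions by $\lambda v_t$. It has mean one and second moment at most $e^{\lambda^2V_0}$. We bound three errors.

First, this policy's trajectory law agrees with $P_{\theta+\lambda u}$ on the event $V\le V_0$. For real $|\lambda|\le r$, it follows that
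$$|\psi_u(\lambda)-\tilde\psi_u(\lambda)|\le\mathbb E_\theta[Z_\lambda\mathbf 1_{V>V_0}]\le e^{\ell/8}P_\theta(V>V_0)^{1/2}.$$
By (11), $\mathcal L\psi_u-\mathcal L\tilde\psi_u$ has $L^2$ norm at most $2^{1/4}M_0e^{-3\ell/8}$.

Second, $\tilde\psi_u$ is entire, and $|Z_\lambda|\le Z_{\operatorname{Re}\lambda}\,e^{|\lambda|^2V_0/2}$. Thus $|\tilde\psi_u|\le e^{\ell/2}$ on the circle $|\lambda|=2r$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $e^{\ell/2}2^{-k}\le e^{-3\ell/8}$ on $[-r,r]$. Hence $|\mathcal L\tilde\psi_u-\tilde\psi_u'(0)|\le M_0e^{-3\ell/8}$.

Third,
$$\langle g,u\rangle-\tilde\psi_u'(0)=\mathbb E_\theta\Big[R\sum_t\langle\Phi(s_t)u-v_t,\epsilon_t\rangle\Big].$$
By martingale orthogonality, its square is at most $\mathbb E_\theta[V\mathbf 1_{V>V_0}]$. By (11), its $L^2$ norm is at most $M_0e^{-3\ell/8}$. Adding the three errors proves the lemma. ∎

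**Selection.** Let $n=\lceil M_0^2/\nu^2\rceil$ and $M=\nu\sqrt n\ge M_0$. Repeat the following until $n$ vectors have been accepted:

1. Draw $u\sim\mathcal N(0,I)$ and $N\sim\mathrm{Poisson}(2)$.
2. Make $N$ independent probes $W_1,\dots,W_N$ of $u$.
3. Accept $u$ with probability $\prod_{i=1}^N\frac12(1+W_i/M)$.

Answer the query with $M$ times the average of the accepted vectors.

Given $u$, the acceptance probability is $\exp(h(u)/M-1)\ge e^{-2}$. So the expected number of episodes is at most $2e^2n$. The accepted vectors are independent, with density proportional to $e^{h/M}$ relative to $\mathcal N(0,I)$.

Had their law been $\mathcal N(g/M,I)$, the answer would have law $\mathcal N(g,\nu^2I)$. By Lemmas 1 and 3, the KL error of one answer is at most
$$Cn\,\frac{M_0^2e^{-3\ell/4}}{M^2}\le C'\,\ell^2\frac{\Lambda^2}{\nu^2}e^{-3\ell/4}.$$
Take $\ell=\lceil C\log(T\Lambda/(\nu\zeta))\rceil$. The chain rule over $T$ rounds and Pinsker's inequality give the upper bound.

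**Lower bound.** Let $d=p=1$ and $\Phi=\Lambda/\sqrt H$, and let the state record the time and the sum of the actions. Consider two environments whose only reward is a final Bernoulli variable with mean
$$\tfrac12\pm\tfrac\delta2\operatorname{sign}\Big(\sum_ta_t\Big),\qquad\delta=\sqrt{2\pi/T}\,\frac\nu\Lambda\le\frac12 .$$
Then $\eta'(0)=\pm\nu/\sqrt T$. For the method that queries $\theta=0$ in every round, the two true transcripts are at total variation greater than $2/3$. The two simulated transcripts must therefore be at total variation greater than $2/5$.

One fully observed episode, under any policy, contributes at most $C\delta^2$ to the KL divergence between the environments. By Pinsker's inequality, the expected number of episodes is at least $c/\delta^2=\Omega(T\Lambda^2/\nu^2)$. ∎
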